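# Dirichlet-like sequences whose limit remembers the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be a Dirichlet-like sequence in the sense of Berti, Dreassi, Leisen, Pratelli and Rigo. Each observation is recorded through its cell in a partition, the partitions become finer with time, and all observations have the same weight. Let $\mu$ be the limit of the empirical measures. We ask how much of the data can be read back from $\mu$. An explicit formula recovers from $\mu$ the sum of all the updates ever made. For regular partitions with $K_n$ cells, subject to an arithmetic condition, the answer is all or nothing. If
$$\sum_n\frac1{n\sqrt{\log n}}\Bigl(\sum_{i\ge n}\frac{K_i}{i^2}\Bigr)^{1/2}=\infty,$$
then $\mu$ determines how many observations were recorded in each cell. Otherwise, $\mu$ determines no nontrivial event concerning finitely many observations. The same series decides whether the predictive densities converge uniformly, and whether forecasters with different initial data have singular laws. Total recall can occur even when the predictive distributions converge in total variation.

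*MSC:* 62F15, 60G25, 60G30. *Keywords:* Conditional identity in distribution, Martingale posterior, Merging of opinions, Pólya urn, Predictive distribution.

## 1. Introduction

A forecaster observes $X_1,X_2,\ldots$ with values in $S$, a Borel subset of a Polish space with Borel $\sigma$-field $\mathcal B$. She has an initial guess $\nu$, which is a probability measure on $\mathcal B$, and gives it a weight $c>0$. She also has countable measurable partitions $\mathcal H_0,\mathcal H_1,\ldots$ of $S$, each finer than or equal to the previous one. Their elements, called *cells*, have positive $\nu$-measure. Writing $H_n(y)$ for the cell of $\mathcal H_n$ containing $y$, she predicts $X_{n+1}$ by
$$\sigma_n=\frac{c\,\nu+\sum_{i=1}^n\nu[\,\cdot\mid H_{i-1}(X_i)]}{n+c}.\tag{1}$$
Let $P$ be the law on $S^\infty$ with these predictive distributions. Under $P$, the sequence $(X_n)$ is the *Dirichlet-like sequence* of [1, Ex. 5]; see also [3, Ex. 13]. It is conditionally identically distributed (c.i.d.) in the sense of [4]. Hence $\sigma_n$ and the empirical measures converge weakly a.s. to the same random probability measure $\mu$.

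### 1.1. Motivations

Every observation has weight $1/(n+c)$ in (1), so none has positive weight in the limit. Indeed, changing finitely many terms of a sequence does not change its limit frequencies. One may thus expect $\mu$ to say little about any given observation. For an exchangeable sequence, the conditional probability of $X_i\in H$ given $\mu$ is just $\mu(H)$. This covers ordinary Dirichlet sequences [7], and also (1) when the partition never changes [2]. Moreover, if the diameters of the cells vanish uniformly, then (1) is asymptotically close to the Dirichlet rule [1, Th. 14].

Our question is the following.

> How much of the data can be recovered from $\mu$ alone?

The question matters for inference. The conditional law of $\mu$ given $X_1,\ldots,X_n$ is the martingale posterior of [9]. If $\mu$ determines a feature of the sample, then samples which differ in that feature have mutually singular posteriors.

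Earlier work on $\mu$ deals with other properties. The behavior of $\mu$ under (1) is left open in [1], where the focus is on absolute continuity and degeneracy. Absolute continuity is linked to total variation convergence in [5]. For kernel density predictives, [11] gives sufficient conditions for absolute continuity and for uniform convergence. The examples in [8] show that asymptotic exchangeability is much weaker than exchangeability.

The closest result we know is due to Korwar and Hollander [13]: a Dirichlet sequence with diffuse $\nu$ determines $c$ through its number of distinct values. That argument is not available for (1), where there are no ties if $\nu$ is diffuse. To our knowledge, recovery of the data has not been considered.

### 1.2. Our contribution

Say that $X_i$ is *recorded* in the cell $H_{i-1}(X_i)$, and let $N(H)$ be the number of observations recorded in $H$. Say that $\mu$ has *total recall* if every $N(H)$ is a.s. a measurable function of $\mu$.

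Theorem 1 gives an explicit formula which recovers from $\mu$ the function
$$g=c+\sum_HN(H)\,\frac{1_H}{\nu(H)}.$$
It follows that, if the masses of the cells are at least halved at each step, then $\mu$ determines the whole ordered sequence $\sigma_1,\sigma_2,\ldots$ (Corollary 2).

In general, $g$ may be infinite, and the information lies in the set $Z=\{g<\infty\}$. Theorem 6 makes this exact. It gives the Lebesgue decomposition for two forecasters with different pasts, in terms of whether $Z$ meets the region where they disagree.

The main result is Theorem 8. For regular partitions with $K_n$ cells, let
$$R_n=\sum_{i\ge n}\frac{K_i}{i^2}\qquad\text{and}\qquad T=\sum_{n\ge2}\frac{\sqrt{R_n}}{n\sqrt{\log n}}.\tag{2}$$
Under an arithmetic condition on the cell masses, total recall holds if and only if $T=\infty$. The series $T$ has the form introduced by Salem and Zygmund [14] for random Fourier series, and we use their doubly exponential blocks.

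If $K_n\asymp n/(\log n)^s$, total recall holds exactly when $s\le2$. For $1<s\le2$, it holds even though $\mu$ has a square integrable density and $\sigma_n\to\mu$ in total variation.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and let $\mathcal P$ be the set of probability measures on $\mathcal B$. We set $\mu=\nu$ where the empirical measures do not converge, so that $\mu$ is tail measurable. For each $A\in\mathcal B$, $\mu(A)$ is a.s. the limit frequency of $A$; see [4].

For $y\in S$ and $n\ge0$, define
$$p_n(y)=\nu(H_n(y)),\qquad \xi_n(y)=1\{X_{n+1}\in H_n(y)\},\qquad h_n=\sup_yp_n(y).$$
Omitting $y$, let
$$g_n=c+\sum_{i<n}\frac{\xi_i}{p_i},\qquad f_n=\frac{g_n}{n+c},\qquad m_n=p_ng_n,\qquad r_n=p_nf_n.$$
These four functions are constant on each cell of $\mathcal H_n$. The function $f_n$ is the density of $\sigma_n$ with respect to $\nu$, and $r_n=P(\xi_n=1\mid\mathcal F_n)$. Also, $g_n\uparrow g$ and
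$$Z=\{g<\infty\}=\{y:\xi_n(y)=0\text{ eventually}\}.$$
We call $Z$ the *abandoned set*.

With $w_n=1/(n+1+c)$, $J_n=w_n/p_n$ and $v_n=J_n^2p_n$, one has
$$f_{n+1}=(1-w_n)f_n+J_n\xi_n=f_n+J_n(\xi_n-r_n).\tag{3}$$
Thus $f_n(y)$ is a positive martingale, and the conditional variance of its next increment is at most $v_nf_n$. Note that $r_n(y)$ depends on the data only through $\xi_0(y),\ldots,\xi_{n-1}(y)$, and is increasing in each of them.

Since $f_n>0$, the law of $(X_1,\ldots,X_n)$ is equivalent to $\nu^n$. The law of the future given $(X_1,\ldots,X_n)=x$ depends only on the recorded cells. It is therefore obtained by conditioning on an event of positive probability, and a.s. statements remain true given any $x$.

### 2.2. Two conditions on the partitions

Let $\ell(H)$ be the number of $n$ such that $H\in\mathcal H_n$. The first condition is uniqueness of expansions.

**(U)** For each $y$, the finite sums $\sum_{H\ni y}k_H/\nu(H)$, with integers $0\le k_H\le\ell(H)$, are different for different families $(k_H)$.

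Condition (U) holds if, for each $y$, the numbers $1/\nu(H)$ with $H\ni y$ are linearly independent over $\mathbb Q$. It also holds if $p_{n+1}\le p_n/2$ for all $n$, since then $\ell(H)=1$ and $1/p_n>\sum_{i<n}1/p_i$.

The second condition is regularity.

**(R)** Each $\mathcal H_n$ has $K_n<\infty$ cells, and there are $a>0$ and $b\ge1$ such that
$$\frac1{bK_n}\le p_n\le\frac b{K_n}\qquad\text{and}\qquad \frac{K_k}{K_n}\ge\frac1b\Bigl(\frac kn\Bigr)^a\qquad\text{for all }k\ge n\ge1.$$

No upper bound on the growth of $K_n$ is imposed. Condition (R) implies $h_n\log n\to0$. With $b_1=2b^3(1+1/a)$, it also gives, for $n\ge1$,
$$J_n\le\frac{bK_n}n,\qquad v_n\le\frac{bK_n}{n^2},\qquad 2\sum_{i\ge n}\frac{p_i}{i+c}\le b_1p_n.\tag{4}$$

Neither condition is assumed unless stated.

## 3. Reading the data from the limit

For $\lambda\in\mathcal P$ and $A\in\mathcal B$, define
$$\Lambda_n(\lambda,A)=\sum_{H\in\mathcal H_n}\nu(A\cap H)\,\nu(H)\,\log\frac1{\lambda(H)}.$$

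**Theorem 1.** *Suppose $h_n\log n\to0$. Then, for each $A\in\mathcal B$,*
$$\Lambda_n(\mu,A)\longrightarrow\int_A\frac{d\nu}g\qquad\text{in }L^2(P).$$
*Moreover, there is a measurable map $\Phi:\mathcal P\times S\to[0,\infty]$, not depending on $c$, such that with probability one $\Phi(\mu,\cdot)=g$, $\nu$-a.e.*

*Proof.* Fix $n\ge1$. For $H\in\mathcal H_n$, let $m_H=(n+c)\sigma_n(H)\ge c\,\nu(H)$. Since the partitions are nested,
$$(k+c)\,\sigma_k(H)=m_H+\sum_{n<i\le k}1_H(X_i)\qquad\text{for }k\ge n.$$
Given $\mathcal F_n$, the sequence $(H_n(X_i):i>n)$ is thus a Pólya sequence. By [7], $(\mu(H):H\in\mathcal H_n)$ is conditionally Dirichlet with parameters $(m_H)$.

Let $\psi$ be the digamma function. Given $\mathcal F_n$, the variable $-\log\mu(H)$ has mean
$$\psi(n+c)-\psi(m_H)=\frac1{m_H}+\psi(n+c)-\psi(1+m_H).$$
Its variance is $\psi'(m_H)-\psi'(n+c)\le m_H^{-2}+2$, and the covariance for two different cells is $-\psi'(n+c)<0$.

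Put $a_H=\nu(A\cap H)\nu(H)$. Then $\sum_Ha_H\le h_n$ and $\sum_Ha_H/m_H=\int_Ag_n^{-1}d\nu$. Both $n+c$ and $1+m_H$ lie in $[1,n+c+1]$. Therefore,
$$\Bigl|E\{\Lambda_n(\mu,A)\mid\mathcal F_n\}-\int_A\frac{d\nu}{g_n}\Bigr|\le h_n\{1+\log(n+c+1)\}$$
and
$$\operatorname{Var}\{\Lambda_n(\mu,A)\mid\mathcal F_n\}\le\sum_H\nu(H)^4(m_H^{-2}+2)\le(c^{-2}+2)\,h_n.$$
For infinite partitions, these bounds follow from those for finite sums by monotone convergence and Fatou's lemma. Since $1/c\ge1/g_n\downarrow1/g$, the first assertion follows.

Next, fix $k_1<k_2<\cdots$ with $\sum_lh_{k_l}<\infty$. Along $(k_l)$, the convergence holds a.s., simultaneously for all cells $A$. Define $\Phi$ by
$$\frac1{\Phi(\lambda,y)}=\limsup_n\ \frac1{p_n(y)}\ \limsup_l\ \Lambda_{k_l}\bigl(\lambda,H_n(y)\bigr).$$
The function $1/g$ is bounded and measurable with respect to the $\sigma$-field generated by the cells. By martingale convergence on $(S,\mathcal B,\nu)$, its average over $H_n(y)$ tends to $1/g(y)$ for $\nu$-almost all $y$. Hence $\Phi(\mu,\cdot)=g$, $\nu$-a.e. $\square$

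**Corollary 2.** *Suppose (U) holds, $h_n\log n\to0$, and $\nu(H\cap Z)>0$ a.s. for every cell $H$. Then $\mu$ has total recall. The last two assumptions hold if $\sum_nh_n<\infty$. In particular, if $p_{n+1}\le p_n/2$ for all $n$, then $\mu$ and $(\sigma_n:n\ge1)$ generate the same $\sigma$-field up to null sets.*

*Proof.* For $y\in H$, let $k_H(y,t)$ be the coefficient of $1/\nu(H)$ in the expansion of $t-c$ described in (U), and let it be $0$ if there is no such expansion. This function is measurable, since there are only countably many expansions to check. For $y\in H\cap Z$, one has $k_H(y,g(y))=N(H)$. Hence, a.s., $N(H)$ is the $\nu$-average of $k_H(y,\Phi(\mu,y))$ over $H\cap\{\Phi(\mu,\cdot)<\infty\}$.

If $\sum_nh_n<\infty$, then $nh_n\to0$ by monotonicity. Also, $E\sum_n\xi_n(y)=\sum_np_n(y)<\infty$, so $\nu(Z)=1$ a.s. by Fubini's theorem.

Finally, if $p_{n+1}\le p_n/2$ for all $n$, then $H_n(X_{n+1})$ is the only $H\in\mathcal H_n$ with $N(H)=1$. Thus $\mu$ determines each $\sigma_n$. Conversely, $\mu=\lim_n\sigma_n$ a.s. $\square$

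**Example 3. (Binary digits).** Let $\nu$ be Lebesgue measure on $[0,1)$, and let $\mathcal H_n$ consist of the dyadic intervals of length $2^{-n}$. Then $g-c=\sum_n2^n\xi_n$. Up to a null set, $H_n(X_{n+1})$ is the set where the integer $\Phi(\mu,\cdot)-c$ has a $1$ in binary position $n$. So, for every $n$, the limit frequencies determine the first $n$ binary digits of $X_{n+1}$.

In contrast, $0<\mu(H)<1$ a.s. for every cell $H\ne S$. For the exchangeable sequence directed by the same $\mu$, none of these digits is determined by $\mu$.

**Example 4. (Condition (U) cannot be omitted).** Let $\nu$ be as above. Let $\mathcal H_0=\mathcal H_1$ consist of the halves $A,B$ of $[0,1)$, and $\mathcal H_2=\mathcal H_3$ of the quarters $A_0,A_1,B_0,B_1$. The records $(A,A,B_0,B_1)$ and $(B,B,A_0,A_1)$ both give $\sigma_4=\nu$, and hence the same conditional law for $\mu$. But $N(A)=2$ in one case and $N(A)=0$ in the other. Here the information is already lost at time $4$.

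## 4. Two forecasters

Throughout this section, (R) is assumed. We first show that a cell on which $m_n$ is small has a fair chance of being partly abandoned.

**Lemma 5.** *Let $n\ge1$ and $y\in S$.*

*(a) If $p_n(y)<1$, then $P(y\in Z\mid\mathcal F_n)>0$. On $\{r_n(y)\le1/2\}$, this probability is at least $\exp\{-b_1m_n(y)\}$.*

*(b) For every cell $A$, $\min_Am_k\to\infty$ a.s. on $\{\nu(A\cap Z)=0\}$. In particular, $A\cap Z=\emptyset$ a.s. on this event.*

*Proof.* One has
$$P(\xi_i=0\text{ for all }i\ge n\mid\mathcal F_n)=\prod_{i\ge n}\Bigl(1-\frac{g_np_i}{i+c}\Bigr),$$
and each fraction is at most $r_n$. If $p_n<1$, then $r_n<1$. Part (a) follows from (4) and the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$.

For (b), fix an integer $M$. Take $k\ge2M$ so large that $A$ is a union of cells of $\mathcal H_k$. If $m_k\le M$ on one such cell $H$, then $r_k\le1/2$ on $H$. By (a) and Fubini's theorem,
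$$P\bigl(\nu(A\cap Z)>0\mid\mathcal F_k\bigr)\ge E\{\nu(Z\mid H)\mid\mathcal F_k\}\ge e^{-b_1M}.$$
By Lévy's 0–1 law, the left side tends to $0$ a.s. on $\{\nu(A\cap Z)=0\}$. On this event, therefore, $\min_Am_k>M$ eventually. The last assertion holds because $m_k(y)\to0$ for $y\in Z$. $\square$

Now consider two forecasters who share $\nu$ and $(\mathcal H_n)$. The first uses $c$ and has seen $x\in S^n$. The second uses $c'$ and has seen $x'\in S^n$. The case $n=0$ is allowed. Let $Q$ and $Q'$ be their laws for $(X_{n+1},X_{n+2},\ldots)$, and use primes for the second forecaster. The objects $Z$ and $\mu$ depend only on the future, so they are common to both. Define
$$\Delta=g_n'-g_n,\qquad W=\{\Delta\ne0\},\qquad G=\{\nu(W\cap Z)=0\}.$$

**Theorem 6.** *The measures $Q$ and $Q'$ are equivalent on $G$ and singular on $G^c$. If $W\ne\emptyset$, then $Q(G^c)>0$, so they are not equivalent.*

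*Suppose further that (U) holds, $c=c'$, $n\ge1$ and $\mathcal H_{n-1}\cap\mathcal H_n=\emptyset$. Then the laws of $\mu$ under $Q$ and $Q'$ are equivalent on*
$$G_0=\bigl\{\lambda\in\mathcal P:\nu\bigl(W\cap\{\Phi(\lambda,\cdot)<\infty\}\bigr)=0\bigr\}$$
*and singular on its complement.*

*Proof.* For $i\ge n$, one has $g_i'-g_i=\Delta$ and $\int\Delta\,d\nu=c'-c$. Hence
$$f_i'-f_i=\frac{\Delta-(c'-c)f_i}{i+c'}.$$
Under $Q$, the variables $\zeta_i=f_i'(X_{i+1})/f_i(X_{i+1})-1$ are martingale differences larger than $-1$. Their conditional variances are
$$\int\frac{(f_i'-f_i)^2}{f_i}\,d\nu\le\frac{i+c}{(i+c')^2}\int\frac{\Delta^2}{g_i}\,d\nu.$$
The function $\Delta$ is bounded and $W$ is a finite union of cells. By Lemma 5(b), $Q$-a.s. on $G$, one eventually has $1/g_i\le p_i\le b/K_i$ on $W$. Since $\sum_i1/(iK_i)<\infty$, the conditional variances are summable on $G$.

We conclude as in the criterion of [12]. On $G$, both $\sum_i\zeta_i$ and $\sum_i\zeta_i^2$ converge $Q$-a.s. Thus the likelihood ratio $\prod_i(1+\zeta_i)$ has a positive limit. This limit is the density of the absolutely continuous part of $Q'$ with respect to $Q$. Hence $Q(\cdot\cap G)\ll Q'$, and the reverse relation holds by symmetry.

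Next, let $\Gamma$ be the event
$$\Phi(\mu,\cdot)=g_n+\sum_{i\ge n}\xi_i/p_i\qquad\nu\text{-a.e.},$$
and define $\Gamma'$ in the same way with $g_n'$. Since $\Phi$ does not depend on $c$, Theorem 1 gives $Q(\Gamma)=Q'(\Gamma')=1$. Clearly $\Gamma\cap\Gamma'\subset G$, which proves singularity on $G^c$. By Lemma 5(a), applied at a large time, $Q(y\in Z)>0$ for every $y$. Fubini's theorem gives $Q(G^c)>0$ if $W\ne\emptyset$.

For the last part, $G=\{\mu\in G_0\}$ a.s. under both laws, so equivalence on $G_0$ follows. No cell of $\mathcal H_0\cup\cdots\cup\mathcal H_{n-1}$ belongs to a later partition. For $y\in Z$, the value $g_n(y)$ is therefore obtained by keeping only these cells in the expansion of $g(y)$. By (U) and Theorem 1, there is a measurable $\Psi$ such that $\Psi(\mu,\cdot)$ agrees $\nu$-a.e. on $Z$ with $g_n$ under $Q$, and with $g_n'$ under $Q'$. These two properties of $\mu$ are incompatible outside $G_0$. $\square$

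## 5. The threshold

We still assume (R). It remains to decide when $Z$ meets every cell. The convenient scale is $u_i=\sqrt{f_i}$, because its fluctuations can be bounded independently of the size of $f_i$.

Fix $1\le n<n'$ and $L\ge32$. For $y\in S$, define
$$V(y)=\sum_{i=n}^{n'-1}v_i(y),\qquad G_y=\{y\in Z\}\cup\Bigl\{u_{n'}(y)\le u_n(y)-\tfrac14\sqrt{L\,V(y)}\Bigr\}.$$

**Lemma 7.** *Conditionally on $\mathcal F_n$, the following hold.*

*(a) The mean of $(u_{n'}(y)-u_n(y))^+$ is at most $\sqrt{V(y)}$.*

*(b) If $r_n(y)\le1/8$ and $J_i(y)\le D\,V(y)$ for $n\le i<n'$, then $G_y$ has probability at least $\frac14\exp\{-(4+b_1D)L\}$.*

*(c) If $H_n(y)\ne H_n(z)$, the indicators of $G_y$ and $G_z$ have nonpositive covariance.*

*Proof.* We condition on $\mathcal F_n$ and omit $y$.

(a) Given the past, (3) shows that $u_{i+1}$ takes the values $s=\sqrt{(1-w_i)f_i}$ and $\sqrt{s^2+J_i}\le s+J_i/(2s)$. Whenever the second value has conditional probability at most $r_i$, the conditional variance of $u_{i+1}$ is at most
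$$\frac{r_iJ_i^2}{4s^2}=\frac{v_i}{4(1-w_i)}\le\frac{v_i}2.\tag{5}$$
Since $(u_i)$ is a supermartingale, $u_{n'}-u_n$ is bounded above by its martingale part. The latter has second moment at most $V/2$, and (a) follows.

(b) Put $\beta=\sqrt{L/V}$ and
$$\tau=n'\wedge\inf\{i\ge n:u_i\le\beta J_i\text{ or }r_i>1/2\}.$$
Define a new law $\tilde P$ for $(\xi_i:i\ge n)$ by lowering the conditional probability of $\xi_i=1$ from $r_i$ to $r_i(1-\beta J_i/u_i)$ whenever $i<\tau$.

The relative entropy of Bernoulli$(\tilde r)$ with respect to Bernoulli$(r)$ is at most $(\tilde r-r)^2/\{r(1-r)\}$. Each modified step thus contributes at most $2r_i\beta^2J_i^2/u_i^2=2\beta^2v_i$. By the chain rule, the relative entropy of $\tilde P$ with respect to $P$ is at most $2L$.

For $i<\tau$, the conditional $\tilde P$-mean of $f_{i+1}$ is $u_i^2-\beta v_iu_i$. By Jensen's inequality, that of $u_{i+1}$ is at most $u_i-\beta v_i/2$. In view of (5),
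$$u_\tau\le u_n-\frac\beta2\sum_{n\le i<\tau}v_i+M_\tau,$$
where $M$ is a $\tilde P$-martingale with $M_n=0$ and $\tilde E(M_\tau^2)\le V/2$. Hence $\tilde P(M_\tau>\beta V/4)\le8/L\le1/4$. Since $p_i$ is nonincreasing, $(r_i)$ is a $\tilde P$-supermartingale, so $\tilde P(r_\tau>1/2)\le2r_n\le1/4$. Therefore the event
$$B=\{M_\tau\le\beta V/4,\ r_\tau\le1/2\}$$
satisfies $\tilde P(B)\ge1/2$. The relative entropy is at least $\tilde P(B)\log\{1/P(B)\}-\log2$. It follows that $P(B)\ge e^{-4L}/4$.

On $B\cap\{\tau=n'\}$, one has $u_{n'}\le u_n-\beta V/4$, so $G_y$ occurs. On $B\cap\{\tau<n'\}$, one has $u_\tau\le\beta J_\tau$, so
$$m_\tau\le u_\tau^2/J_\tau\le\beta^2J_\tau\le DL.$$
In this case, Lemma 5(a) gives $P(y\in Z\mid\mathcal F_\tau)\ge e^{-b_1DL}$. Since $B\in\mathcal F_\tau$, part (b) follows.

(c) The indicator of $G_y$ is a decreasing function of $(\xi_i(y):i\ge n)$. This sequence can be generated by setting $\xi_i=1$ when an independent uniform variable is below $r_i$. Since $r_i$ increases with the earlier terms, changing one term from $0$ to $1$ can only increase the later ones. Therefore,
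$$P(G_y\mid\mathcal F_{i+1})-P(G_y\mid\mathcal F_i)=d_i(y)\{\xi_i(y)-r_i(y)\}$$
for some $\mathcal F_i$-measurable $d_i(y)\le0$. The same holds for $z$. Since $\xi_i(y)\xi_i(z)=0$ for $i\ge n$, orthogonality of martingale increments shows that the covariance equals
$$-\sum_{i\ge n}E\{d_i(y)\,d_i(z)\,r_i(y)\,r_i(z)\}\le0.\qquad\square$$

We can now prove the main result. Recall that $T$ is the series (2).

**Theorem 8.** *Suppose (R) holds, and let $Q$, $Q'$ and $W$ be as in Section 4.*

*If $T=\infty$, then:*

* *(i) a.s., $\nu(A\cap Z)>0$ for every cell $A$, and $f_n$ does not converge uniformly;*
* *(ii) $Q$ and $Q'$ are singular whenever $W\ne\emptyset$;*
* *(iii) if (U) holds, $\mu$ has total recall.*

*If $T<\infty$, then:*

* *(iv) $f_n$ converges uniformly a.s., and $Q(\nu(Z)=0)>0$;*
* *(v) $Q$ and $Q'$ are not singular;*
* *(vi) every event of $\bigcup_n\mathcal F_n$ which is a.s. equal to a tail event has probability $0$ or $1$. In particular, $\mu$ determines no $N(H)$ with $H\ne S$.*

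*Proof.* Define
$$n_j=2^{2^j},\qquad V_j=\sum_{n_j\le i<n_{j+1}}\frac{K_i}{i^2},\qquad s_j=\sqrt{2^jV_j},\qquad\rho_j=\sqrt{2^jR_{n_j}}.$$
The sequence $R_n$ is nonincreasing, and the sum of $1/(n\sqrt{\log n})$ over $n_j\le n<n_{j+1}$ is of order $2^{j/2}$. Also, $s_j\le\rho_j\le\sum_{l\ge j}2^{(j-l)/2}s_l$. Hence
$$T<\infty\iff\sum_j\rho_j<\infty\iff\sum_js_j<\infty.$$
The theorem will follow from two claims.

**Claim 1.** If $T=\infty$ and $A$ is a cell, then $q:=P(\nu(A\cap Z)=0)$ is zero.

*Proof of Claim 1.* Suppose first that $\limsup_nK_n/n>0$, and fix $y\in A$. The martingale $f_n(y)$ is a.s. bounded, and $m_n(y)\le b(n+c)f_n(y)/K_n$. Thus $\liminf_nm_n(y)<\infty$ a.s., and Lemma 5(b) gives $q=0$.

Suppose now that $K_n/n\to0$. The idea is that, unless part of $A$ is abandoned, the minimum of $u_n$ over $A$ loses a multiple of $s_j$ during the $j$-th block.

*Choice of the blocks.* Call $j$ *good* if $s_{j+1}\le4s_j$. Since $0<s_j=O(2^j)$, every run of bad indices is followed by a good index $j$. The sum of $s_l$ over that run is at most $s_j/3$. Hence $\sum_{j\text{ good}}s_j=\infty$.

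Let $j$ be good and large. Then $V_{j+1}\le8V_j$, and for $n_j\le i<n_{j+1}$,
$$\frac{K_i}i\le4\sum_{i\le l<2i}\frac{K_l}{l^2}\le36V_j.$$
We apply Lemma 7 with $n=n_j$ and $n'=n_{j+1}$. By (R), $V_j/(4b)\le V(y)\le bV_j$ for all $y$. By (4), we may take $D=144b^2$. Set
$$\eta=\frac a{8(4+b_1D)},\qquad L=\eta\,2^j,\qquad\kappa=\frac18\sqrt{\eta/b}.$$
Then $\frac14\sqrt{LV(y)}\ge\kappa s_j$, and the lower bound in Lemma 7(b) is $\frac14\exp(-a2^j/8)$.

*Many cells near the minimum.* Let $Y_n=\min_Au_n$. This is a positive supermartingale with $Y_0=1$. At time $n_{j-1}$, choose a cell $B\subset A$ of $\mathcal H_{n_{j-1}}$ on which the minimum is attained, and define
$$U=\bigl\{(1+2^{-j})\,\sigma_{n_j}(B)/\nu(B)\bigr\}^{1/2}.$$
By the martingale property and Jensen's inequality,
$$E(U)\le E(Y_{n_{j-1}})+2^{-j}.\tag{6}$$
By Markov's inequality, $\nu(u_{n_j}\le U\mid B)\ge2^{-j-1}$. By (R), the set $B\cap\{u_{n_j}\le U\}$ therefore contains at least $2^{-j-1}b^{-3}n_{j-1}^a$ cells of $\mathcal H_{n_j}$. Discard those with $\sigma_{n_j}$-mass above $1/8$, which are fewer than $8$. Since $(\log2)/2>1/4$, at least $\exp(a2^j/4)$ cells remain for large $j$. Pick one point in each. All these choices can be made $\mathcal F_{n_j}$-measurable.

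*Decrease of the minimum.* By Lemma 7(b)–(c) and Chebyshev's inequality, the probability that $G_y$ fails for all the chosen points is at most $\epsilon_j=4\exp(-a2^j/8)$. On $\{\nu(A\cap Z)=0\}$, a.s. none of these points is in $Z$, by Lemma 5(b). Consequently,
$$P\bigl(Y_{n_{j+1}}\le U-\kappa s_j\bigr)\ge q-\epsilon_j.$$
Applying Lemma 7(a) to one chosen point, we also get
$$E\{(Y_{n_{j+1}}-U)^+\}\le\sqrt{bV_j}=\sqrt b\,2^{-j/2}s_j.$$
Together with (6), these bounds yield
$$s_j\bigl(\kappa q-\kappa\epsilon_j-\sqrt b\,2^{-j/2}\bigr)\le E(Y_{n_{j-1}})-E(Y_{n_{j+1}})+2^{-j}.$$
The right side is nonnegative and summable, because $E(Y_n)$ is nonincreasing. The sum of $s_j$ over good indices diverges. Hence $q=0$, and Claim 1 is proved.

**Claim 2.** If $T<\infty$, then (iv) holds.

*Proof of Claim 2.* We use Freedman's inequality [10]. If a martingale starts at $0$, has increments bounded by $\delta$ in absolute value, and has total conditional variance at most $v$, then its absolute value reaches $t$ with probability at most $2\exp\{-t^2/(2v+2\delta t)\}$.

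Since $K_i$ is nondecreasing, $K_i/i\le R_i$. Thus $K_i\le i$ eventually. By (4), both $\sup_{i\ge n_j}J_i$ and $\sum_{i\ge n_j}v_i$ are at most $bR_{n_j}$. Let $F_j=\max f_{n_j}\ge1$ and $\theta=\sqrt{18b}$, and define
$$\Omega_j=\bigl\{\|f_i-f_{n_j}\|_\infty\le\theta\rho_jF_j\ \text{ for all }n_j\le i\le n_{j+1}\bigr\}.$$

Take $j$ so large that $\theta\rho_j\le1$. For fixed $y$, stop the martingale $f_i(y)-f_{n_j}(y)$ when its absolute value reaches $t=\theta\rho_jF_j$. Before then, $f_i(y)\le2F_j$. We may therefore take $\delta=bR_{n_j}$ and $v=2bF_jR_{n_j}$, and the conditional probability of reaching $t$ is at most $2\exp(-3\cdot2^j)$. It suffices to check one point in each cell of $\mathcal H_{n_{j+1}}$, and $K_{n_{j+1}}\le\exp(2\cdot2^j)$. Hence, for large $j$,
$$P(\Omega_j^c\mid\mathcal F_{n_j})\le2\exp(-2^j).\tag{7}$$

On $\bigcap_{j\ge k}\Omega_j$, one has $F_{j+1}\le(1+\theta\rho_j)F_j$ for $j\ge k$, and so
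$$\sup_{i\ge n_k}\|f_i-f_{n_k}\|_\infty\le F_k\Bigl\{\prod_{j\ge k}(1+\theta\rho_j)-1\Bigr\}.\tag{8}$$
By (7), a.s. $\Omega_j$ occurs for all large $j$. Since $\sum_j\rho_j<\infty$, the sequence $(F_j)$ is bounded, and (8) gives uniform convergence.

Next, fix the past $x\in S^n$ which defines $Q$. Suppose for a moment that $X_{n+1},\ldots,X_{n_k}$ are i.i.d. with law $\nu$. The variables $\xi_i/p_i-1$, for $n\le i<n_k$, are then independent and centered, with absolute values and variances at most $bK_{n_k}$. By Freedman's inequality, their sum is at most $n_k/4$ in absolute value at every $y$, except with probability at most
$$2K_{n_k}\exp\Bigl(-\frac{n_k}{40\,bK_{n_k}}\Bigr)\le2\exp\Bigl(2^k-\frac{2^k}{40\,b\rho_k^2}\Bigr)\longrightarrow0.$$
Thus, for large $k$, the event $\|f_{n_k}-1\|_\infty\le1/2$ has positive probability under i.i.d. sampling. It also has positive probability under $Q$, since the finite dimensional laws are equivalent.

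Take $k$ so large that the bounds (7), for $j\ge k$, add up to at most $1/2$, and the term in braces in (8) is at most $1/6$. With positive $Q$-probability, $f_i\ge1/4$ everywhere for all $i\ge n_k$. In that case $Z=\emptyset$, and Claim 2 is proved.

**Conclusion.** Let $T=\infty$. Claim 1 is the first part of (i). On its event, suppose $f_n\to f$ uniformly, and take $n$ with $\|f_n-f\|_\infty<1$. Every cell of $\mathcal H_n$ meets $Z$, where $f=0$. Hence $f_n<1$ everywhere, which contradicts $\int f_n\,d\nu=1$. This proves (i). Part (ii) follows from (i) and Theorem 6, and part (iii) from (i) and Corollary 2.

Let $T<\infty$. By Claim 2, $Q(G)>0$, so Theorem 6 gives (v). For (vi), suppose $B\in\mathcal F_n$ is a.s. equal to a tail event $C$. Then $P(C\mid\mathcal F_n)=1_B$ a.s. If $0<P(B)<1$, there are two pasts giving $C$ the probabilities $1$ and $0$, contrary to (v). Finally, if $H\ne S$, then $N(H)$ is $\mathcal F_n$-measurable for some $n$. It is not a.s. constant, because the law of $(X_1,\ldots,X_n)$ is equivalent to $\nu^n$. $\square$

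Taking $n=0$ gives a counterpart of the Korwar–Hollander theorem. Under (R), two different values of $c$ yield singular laws if $T=\infty$, and laws which are neither singular nor equivalent if $T<\infty$. In the first case, merging of opinions in the sense of [6] fails completely. Along any common data, the one-step predictions at time $n$ differ by $O(1/n)$ in total variation, yet the two laws of the future remain singular.

**Example 9. (The critical rate).** Let $S=[0,1)$ and $\nu(dy)=e^y\,dy/(e-1)$. Let $\mathcal H_n$ consist of the dyadic intervals of length $1/K_n$, where $(K_n)$ is a nondecreasing sequence of powers of $2$ with
$$K_n\asymp n^\alpha(\log n)^{-s},\qquad\alpha>0,\quad s\in\mathbb R.$$
Condition (R) holds with $a=\alpha/2$.

To check (U), fix $y$ and $k$, and put $z=\exp(2^{-k})$. For $j\le k$, the dyadic interval of length $2^{-j}$ containing $y$ has mass $z^{a_j}(z^{2^{k-j}}-1)/(e-1)$ for some integer $a_j$. Since $z$ is transcendental, a rational linear relation among the reciprocal masses would be an identity of rational functions. Take the smallest $j$ with a nonzero coefficient. A primitive $2^{k-j}$-th root of unity is a pole of that term and of no other, which is impossible. Thus (U) holds.

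If $\alpha=1$ and $s>1$, then $R_n\asymp(\log n)^{1-s}$, and $T$ behaves like $\sum_nn^{-1}(\log n)^{-s/2}$. The other cases are immediate. Hence
$$\mu\text{ has total recall}\iff\alpha>1,\ \text{ or }\ \alpha=1\text{ and }s\le2.$$

Suppose now $\alpha=1$ and $1<s\le2$. By (3),
$$\sup_nE\int f_n^2\,d\nu\le1+\sum_iw_i^2K_i<\infty.$$
The $L^2(\nu)$-valued martingale $(f_n)$ therefore converges a.s. So $\mu$ has a square integrable density and $\sigma_n\to\mu$ in total variation. Nevertheless, $\mu$ determines $\sigma_n$ at every time $n$ at which the partition is refined. At such a time, two samples with different predictive distributions have singular martingale posteriors.

At the usual histogram rate $K_n\asymp n^{1/3}$, those two posteriors are not singular. By Theorem 6, they are not equivalent either.

## 6. Some open problems

* Theorem 1 allows cells of very different masses, while Theorem 8 does not. A criterion for $Z$ to meet every cell without (R) would have to reflect the shape of the tree of partitions.

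* The strategies of [1] allow unequal and data-dependent weights. Equal weights enter Theorem 1 through the conditional Dirichlet law of $\mu$, and we do not know an inversion formula in general.

* When $T<\infty$, Theorem 8 rules out almost sure recovery, but does not say how informative $\mu$ is. It would be useful to estimate the distance between two martingale posteriors as $K_n$ approaches the critical rate.

## References

[1] Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2021) Bayesian predictive inference without a prior, arXiv:2104.11643.

[2] Berti P., Dreassi E., Leisen F., Pratelli L., Rigo P. (2021) Kernel based Dirichlet sequences, arXiv:2106.00114.

[3] Berti P., Dreassi E., Pratelli L., Rigo P. (2021) A class of models for Bayesian predictive inference, *Bernoulli*, 27, 702–726.

[4] Berti P., Pratelli L., Rigo P. (2004) Limit theorems for a class of identically distributed random variables, *Ann. Probab.*, 32, 2029–2052.

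[5] Berti P., Pratelli L., Rigo P. (2013) Exchangeable sequences driven by an absolutely continuous random measure, *Ann. Probab.*, 41, 2090–2102.

[6] Blackwell D., Dubins L. (1962) Merging of opinions with increasing information, *Ann. Math. Statist.*, 33, 882–886.

[7] Blackwell D., MacQueen J.B. (1973) Ferguson distributions via Pólya urn schemes, *Ann. Statist.*, 1, 353–355.

[8] Dreassi E., Leisen F., Pratelli L., Rigo P. (2026) Some cautionary tales about Bayesian predictive inference, arXiv:2607.19206.

[9] Fong E., Holmes C., Walker S.G. (2023) Martingale posterior distributions, *J. Royal Stat. Soc. B*, 85, 1357–1391.

[10] Freedman D.A. (1975) On tail probabilities for martingales, *Ann. Probab.*, 3, 100–118.

[11] Hilbert T., Christensen D., Svardal T., Rønneberg L., Stoltenberg E.A. (2026) Posterior uncertainty for kernel density estimates via predictive inference, arXiv:2607.03927.

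[12] Kabanov Yu.M., Liptser R.Sh., Shiryaev A.N. (1977) On the question of absolute continuity and singularity of probability measures, *Math. USSR Sbornik*, 33, 203–221.

[13] Korwar R.M., Hollander M. (1973) Contributions to the theory of Dirichlet processes, *Ann. Probab.*, 1, 705–711.

[14] Salem R., Zygmund A. (1954) Some properties of trigonometric series whose terms have random signs, *Acta Math.*, 91, 245–301.
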